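\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}

\begin{document}

\title{A short proof of the pathwise comparison of parallel queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two systems of parallel queues, with $S\ge S'$ identical servers, receive the same input under the Join the Shortest Workload policy. Moyal proved that if the total workload and each of the $S'$ largest workloads are initially no greater in the system of $S$ servers, then this remains so at every arrival. We prove this theorem in a few lines, without the convex orderings and the auxiliary policy of the original proof. We also give short proofs of its semi-cyclic and steady-state companions. Finally, we show that for initially empty semi-cyclic systems with the same input and the same turn-over size, adding servers never increases the total workload.
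\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Take $S$ servers of unit speed, each with its own line, and send every arriving customer to a server that has the least work left. This is the \emph{Join the Shortest Workload} (JSW) policy. It produces the same waiting times as a single line served in First Come, First Served (FCFS) order, and its ordered vector of workloads follows the recursion of Kiefer and Wolfowitz \cite{KW}. It is also the simplest of the \emph{semi-cyclic} policies of Scheller-Wolf \cite{SW}, which exclude from the choice the servers that took the last $k$ customers.

For a fixed number of servers, the optimality of FCFS has been studied by Foss, Daley and others; see \cite{Daley,FC}. Moyal \cite{Moyal} compared systems of different sizes $S'\le S$ along each sample path. His main theorem says that under JSW, with a common input, a certain ordering of the two systems persists once it holds. The ordering bounds both the $S'$ largest workloads and the total workload of the system of $S$ servers. The proof rests on the Schur-convex ordering and on a comparison with an auxiliary allocation policy. Connor \cite{Connor} gives a direct proof for the individual workloads, but his statement does not include the total.

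This note proves the whole theorem directly, for every input and every pair of initial states in the ordering. We treat an arrival and the passage of time separately. An arrival adds the same amount to both totals. While time passes, either the system of $S$ servers keeps $S'$ of them busy, and so does at least as much work as the other system can do, or its $S-S'$ extra servers run empty, and so drop out of the total.

Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states the transient results and discusses the earlier proofs. The proofs are in Section \ref{sec:proofs}; that of the main theorem, in Section \ref{sec:proofJSW}, uses only the definitions. Section \ref{sec:steady} passes to equilibrium, and Section \ref{sec:alloc} compares total workloads under other policies.

\section{The model}
\label{sec:model}

\subsection{Preliminary}
We write $\wedge$ for minimum, $\vee$ for maximum, and $x^+=x\vee0$. For $u=(u(1),\dots,u(q))\in\R_+^q$ we put $|u|=u(1)+\dots+u(q)$ and, by convention, $u(q+1)=\infty$. Sorting is always in nondecreasing order. Throughout, $1\le S'\le S$ are integers and
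\[
d=S-S'.
\]

\subsection{Systems of parallel queues}
Customer $n\ge0$ brings an amount of work $\sigma_n\ge0$, and the next customer arrives $\tau_n\ge0$ time units later. The sequence $(\sigma_n,\tau_n)$ is the \emph{input}. Except in Section \ref{sec:steady}, it is an arbitrary deterministic sequence.

Let there be $q$ servers, and let $0\le k<q$. Under the semi-cyclic policy SCS($k$), the $k$ most recently chosen servers are in \emph{turn-over}, and a customer joins the least loaded of the other $q-k$. Thus SCS($0$) is JSW. The \emph{workload profile} $W_n^{k,q}$ seen by customer $n$ lists the workloads of the available servers, sorted, and then those of the servers in turn-over, with the most recently chosen one last. It belongs to
\[
E^{k,q}=\{u\in\R_+^q:\ u(1)\le\dots\le u(q-k)\}.
\]
The waiting time of customer $n$ is $W_n^{k,q}(1)$, and the \emph{total workload} is $|W_n^{k,q}|$.

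\subsubsection*{Recursive representation}
Two maps of $E^{k,q}$ into itself describe the dynamics. An arrival of size $s\ge0$ turns $u$ into the vector $A_s^ku$ obtained from
\[
\bigl(u(2),\dots,u(q),u(1)+s\bigr)
\]
by sorting the first $q-k$ entries. A period of length $t\ge0$ without arrivals turns $u$ into
\[
D_tu=\bigl((u(1)-t)^+,\dots,(u(q)-t)^+\bigr).
\]
Hence
\begin{equation}
\label{eq:rec}
W_{n+1}^{k,q}=D_{\tau_n}A^k_{\sigma_n}W_n^{k,q},\qquad n\ge0.
\end{equation}
This is the recursion studied in \cite{Moyal}. For $k=0$ it is that of Kiefer and Wolfowitz.

\section{Main results}
\label{sec:main}

The two orderings below and Theorems \ref{thm:SCS} and \ref{thm:JSW} are due to Moyal \cite{Moyal}, whose theorem numbers we keep. Theorem \ref{thm:JSW} is the main one.

\begin{definition}
Let $u\in\R_+^S$ and $v\in\R_+^{S'}$.
\begin{itemize}
\item[(i)] $u\prec v$ means that $u(d+i)\le v(i)$ for $1\le i\le S'$, and $|u|\le|v|$.
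\item[(ii)] $u\prec_*v$ means that $u(d+i)\le v(i)$ for $2\le i\le S'$, and $u(1)\le v(1)$.
\end{itemize}
\end{definition}

\begin{theorem}[Semi-cyclic systems]
\label{thm:SCS}
Let $0\le k<S'\le S$. If two SCS($k$) systems with $S$ and $S'$ servers have the same input and $W_0^{k,S}\prec_*W_0^{k,S'}$, then $W_n^{k,S}\prec_*W_n^{k,S'}$ for all $n\ge0$.
\end{theorem}

\begin{theorem}[JSW systems]
\label{thm:JSW}
Let $1\le S'\le S$. If two JSW systems with $S$ and $S'$ servers have the same input and $W_0^{0,S}\prec W_0^{0,S'}$, then for all $n\ge0$,
\begin{align}
W_n^{0,S}(d+i)&\le W_n^{0,S'}(i),\qquad 1\le i\le S',\label{eq:coord}\\
|W_n^{0,S}|&\le|W_n^{0,S'}|.\label{eq:total}
\end{align}
\end{theorem}

In \cite{Moyal}, Theorem \ref{thm:SCS} is stated for $k\le S'-2$, and the inequality between $S$ and $S'$ is reversed by a misprint.

\subsection{About the earlier proofs}
To prove Theorem \ref{thm:JSW}, Moyal pads the smaller profile with $d$ zeros and regards it as a system that joins the $(d+1)$-th shortest workload. He then propagates, along with \eqref{eq:coord}, an inequality for the sum of the $j$ largest workloads, for every $j$. This takes the characterization of the Schur-convex ordering by symmetric convex functions, a rearrangement inequality, two further lemmas and a case analysis of the partial sums \cite[Lemmas 1--3, Proposition 2]{Moyal}. We use none of these steps. No information about the two systems is lost, since the inequalities for partial sums follow from \eqref{eq:coord} when $j\le S'$ and from \eqref{eq:total} when $j>S'$.

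Connor \cite[Proposition 3]{Connor} proves \eqref{eq:coord} alone, by cases on the rank at which the new job lands in each system. For this part we keep the standard insertion formula \eqref{eq:insert}, and use it as Moyal does. The simplification is in the proof of \eqref{eq:total}. Splitting according to whether enough servers are busy is itself a familiar device for comparing several servers with one fast server; see for instance \cite{GSH}. The point here is that \eqref{eq:coord} settles the case in which few servers are busy.

\section{Proofs}
\label{sec:proofs}

By \eqref{eq:rec} and induction on $n$, each theorem reduces to showing that its ordering is preserved by an arrival and by the passage of time.

\subsection{Proof of Theorem \ref{thm:SCS}}

\begin{proposition}
Let $0\le k<S'$, $u\in E^{k,S}$ and $v\in E^{k,S'}$, with $u\prec_*v$. Then $A_s^ku\prec_*A_s^kv$ and $D_tu\prec_*D_tv$ for all $s,t\ge0$.
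\end{proposition}

\begin{proof}
The second claim holds because $x\mapsto(x-t)^+$ is nondecreasing. For the first, put
\[
a=\bigl(u(2),\dots,u(S),u(1)+s\bigr),\qquad b=\bigl(v(2),\dots,v(S'),v(1)+s\bigr),
\]
so that $a(d+i)\le b(i)$ for $1\le i\le S'$. The last $k$ entries of $a$ and $b$ are not moved by the sorting, so they satisfy the required inequalities. Call the remaining entries the \emph{heads}. Each entry in the head of $b$ bounds an entry in the head of $a$, which gives $(A_s^ku)(1)\le(A_s^kv)(1)$.

Now let $2\le i\le S'-k$ and $x=(A_s^kv)(i)$. At most one entry in the head of $b$ is below $v(2)$, so $x\ge v(2)\ge u(d+2)$. As $u(2)\le\dots\le u(d+2)$, the entries $a(1),\dots,a(d)$ are at most $x$. So are $i$ further entries in the head of $a$, because $a(d+j)\le b(j)$ for all $j$. Hence $(A_s^ku)(d+i)\le x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:JSW}}
\label{sec:proofJSW}

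Write $A_s$ for $A_s^0$.

\begin{proposition}
\label{pro:JSW}
Let $u\in\R_+^S$ and $v\in\R_+^{S'}$ be sorted, with $u\prec v$. Then $A_su\prec A_sv$ and $D_tu\prec D_tv$ for all $s,t\ge0$.
\end{proposition}

\begin{proof}
\emph{Arrival.} Both totals increase by $s$, so they stay ordered. Removing $u(1)$ from the sorted list $u$ and inserting $u(1)+s$ gives
\begin{equation}
\label{eq:insert}
(A_su)(j)=u(j)\vee\bigl((u(1)+s)\wedge u(j+1)\bigr),
\end{equation}
and likewise for $v$. Since $u(1)\le u(d+1)\le v(1)$, a term-by-term comparison yields $(A_su)(d+i)\le(A_sv)(i)$ for $1\le i\le S'$.

\emph{Passage of time.} The inequalities $(u(d+i)-t)^+\le(v(i)-t)^+$ are clear. If $u(d+1)\le t$, then the first $d$ coordinates of $D_tu$ vanish, and summing these inequalities gives $|D_tu|\le|D_tv|$. If $u(d+1)>t$, then each of the last $S'$ coordinates of $u$ decreases by exactly $t$, so
\[
|D_tu|\le|u|-S't\le|v|-S't\le|D_tv|.\qedhere
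\]
\end{proof}

This completes the proof of Theorem \ref{thm:JSW}.

\section{At equilibrium}
\label{sec:steady}

Let the input $(\sigma_n,\tau_n)_{n\in\mathbb Z}$ now be stationary and ergodic, with $\sigma_0$ and $\tau_0$ integrable and $\tau_0>0$ almost surely. Let $M_n^q$ be the profile seen by customer $0$ in a JSW system of $q$ servers that customer $-n$ finds empty. We recall Loynes's construction (\cite{Loynes}, \cite[Chapter 2]{BB}): if $\mathbf E[\sigma_0]<q\,\mathbf E[\tau_0]$, then $M_n^q$ increases almost surely to a finite vector $W_\infty^{0,q}$, which is the value at $0$ of the minimal stationary solution of \eqref{eq:rec} for $k=0$. The steady-state theorem of \cite{Moyal} now follows as it does there.

\begin{theorem}
If $S'\le S$ and $\mathbf E[\sigma_0]<S'\,\mathbf E[\tau_0]$, then $W_\infty^{0,S}\prec W_\infty^{0,S'}$ almost surely.
\end{theorem}

\begin{proof}
The empty profiles are ordered by $\prec$, so Theorem \ref{thm:JSW}, applied from customer $-n$ on, gives $M_n^S\prec M_n^{S'}$. The inequalities defining $\prec$ pass to the limit.
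\end{proof}

\section{Total workloads under other allocation policies}
\label{sec:alloc}

For $k>0$, an example in \cite[Section 3.1.3]{Moyal} shows that the relations $u\prec_*v$ and $|u|\le|v|$ need not keep the totals ordered one step later. A stronger initial condition does keep them ordered. It is weak majorization, a usual tool for comparing disciplines \cite{Daley}, and the argument counts work customer by customer, in the spirit of Brumelle \cite{Brumelle}. Nothing in this section is needed for the preceding theorems.

\begin{proposition}
\label{pro:alloc}
Let two systems of parallel queues with unit-speed servers, of any sizes and under any allocation policies, have the same input. Let $U_n,V_n$ be their vectors of workloads as seen by customer $n$, and let $w_n,w_n'$ be the workloads of the servers that this customer joins. Suppose that $w_n\le w_n'$ for all $n$, and that $|D_xU_0|\le|D_xV_0|$ for all $x\ge0$. Then $|D_xU_n|\le|D_xV_n|$ for all $n\ge0$ and $x\ge0$.
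\end{proposition}

\begin{proof}
Customer $n$ changes one workload from $w_n$ to $w_n+\sigma_n$. Since $D_xD_t=D_{x+t}$ and $(y+s)^+-y^+=s\wedge(y+s)^+$ for real $y$ and $s\ge0$, we obtain
\[
|D_xU_{n+1}|=|D_{x+\tau_n}U_n|+\bigl(\sigma_n\wedge(w_n+\sigma_n-\tau_n-x)^+\bigr).
\]
The same identity holds for $V_n$ and $w_n'$. Its last term is nondecreasing in $w_n$, so the claim follows by induction.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:SCS}, suppose also that $|D_xW_0^{k,S}|\le|D_xW_0^{k,S'}|$ for all $x\ge0$. Then $|W_n^{k,S}|\le|W_n^{k,S'}|$ for all $n\ge0$. In particular, this holds when both systems start empty.
\end{corollary}

\begin{proof}
Theorem \ref{thm:SCS} gives $W_n^{k,S}(1)\le W_n^{k,S'}(1)$ for all $n$. Apply Proposition \ref{pro:alloc} and take $x=0$.
\end{proof}

In Moyal's example the initial profiles are $(4,11,12,10,1)$ and $(6,12,10,10)$, and the additional hypothesis fails at $x=10$.

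\end{document}
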